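# The Worst-Case Complexity of the Conjugate Direction Method in $\ell^p$

Claude

*Autonomous unpublished manuscript*

Herzog and Wollner extended the conjugate gradient (CG) method to reflexive Banach spaces, proved a rate of steepest descent type, and left open whether the stored search directions yield a better one. In this article, the worst case of their full-memory method is determined up to constants. On finite dimensional $\ell^p$ spaces, $1<p<\infty$, it takes on the order of $(\sqrt\kappa+|1-2/p|^2\kappa)\log(1/\tau)$ steps to reduce the squared energy error by the factor $\tau$. This holds for large condition numbers $\kappa$ and $2^{-\kappa^c}\le\tau\le1/2$, with $c>0$ and all other constants locally uniform in $p$. The $\sqrt\kappa$ bound of CG is thus lost for every fixed $p\ne2$. Without coercivity, the worst-case normalized squared energy error after $k$ steps in $\ell^p$ or $L^p(0,1)$ has order $k^{-2}+|1-2/p|^2k^{-1}$, with absolute constants.

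Keywords: conjugate direction method; duality mapping; lower bound; skewness

MSC: 65J10, 65F10, 46B20

## 1 Introduction

This paper is concerned with the speed at which the conjugate direction method of Herzog and Wollner [2016] solves

$$A\,x=b. \tag{1.1}$$

Throughout, $X$ is a real reflexive Banach space, and both $X$ and $X^*$ are strictly convex. The operator $A:X\to X^*$ is bounded and self-adjoint, and $\|x\|_A^2:=\langle Ax,x\rangle>0$ for $x\neq0$. We assume that (1.1) has a solution $\bar x$, and we measure the error of an iterate by $E_k:=\|x^k-\bar x\|_A^2$. The supremum and infimum of $\langle Ax,x\rangle$ over the unit sphere are denoted by $\Lambda$ and $\lambda$, and $\kappa(A):=\Lambda/\lambda\in[1,\infty]$.

The method uses the duality mapping $J_s:X\to X^*$, $1<s<\infty$, determined by $\langle J_sx,x\rangle=\|x\|^s$ and $\|J_sx\|=\|x\|^{s-1}$. Under our assumptions it is a bijection. The iterates do not depend on $s$, and we often omit it. On $L^p$, the mapping $J_p$ acts pointwise by $t\mapsto|t|^{p-1}\operatorname{sgn}t$. We write

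$$q:=\frac p{p-1},\qquad \theta:=\Big|1-\frac2p\Big|=\Big|1-\frac2q\Big|.$$

Herzog and Wollner [2016, Theorem 3.6] prove $E_{k+1}\le(1-1/\kappa(A))E_k$. (Their constant $\hat\lambda$ equals $\lambda$.) The same estimate holds when no previous direction is stored, and at the end of their Section 4 they ask for an improvement that reflects the benefit of memory. We show how much can be gained.

Let $K_p(\kappa,\tau)$ be the largest number of steps that the full-memory method needs to reach $E_k\le\tau E_0$, over all dimensions $N$ and all problems on $\ell^p_N$ with $\kappa(A)\le\kappa$. Our main result, Theorem 5.1, is

$$K_p(\kappa,\tau)\asymp\big(\sqrt\kappa+\theta^2\kappa\big)\log(1/\tau) \tag{1.2}$$

for large $\kappa$ and $2^{-\kappa^c}\le\tau\le1/2$, uniformly for $p$ in compact subsets of $(1,\infty)$. For fixed $p\neq2$, the known iteration bound can therefore be improved in this range by no more than a constant factor. The complexity of CG is retained precisely when $|p-2|=O(\kappa^{-1/4})$.

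The geometric quantity behind (1.2) is the skewness

$$\sigma(X):=\sup\{\langle Jx,y\rangle-\langle Jy,x\rangle:\ \|x\|=\|y\|=1\}$$

of Fitzpatrick and Reznick [1983], who showed that it vanishes exactly for Hilbert spaces. Without assuming coercivity, we prove for the full-memory method that

$$E_k\le4\Lambda\,\|x^0-\bar x\|^2\Big(\frac1{k^2}+\frac{\sigma(X)^2}k\Big). \tag{1.3}$$

For each $k$, this is attained up to an absolute constant in infinite dimensional separable $L^p$ spaces, and in $\ell^2(Z)$ for every separable $Z\neq\{0\}$ satisfying our assumptions.

The closest earlier lower bound that we know is due to Knyazev and Lashuk [2007]. They show that CG with full orthogonalization can be as slow as steepest descent if an adversary chooses a new preconditioner in each step. Upper bounds for inexact preconditioners are given by Golub and Ye [1999] and Notay [2000]. In our setting the preconditioner is a fixed componentwise power, and only the data of (1.1) can be chosen.

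The full-memory method is also an orthogonal greedy algorithm whose dictionary is the unit ball of $X$. The lower bounds of Siegel and Xu [2022] for that algorithm use specially constructed dictionaries. The lower bounds of Guzmán and Nemirovski [2015] for first-order methods in $\ell^p$, and of Kuruzov et al. [2026] for Euclidean subspace methods, concern general smooth convex functions, whereas ours are for quadratics and for one particular method. For a related method, Heber et al. [2016] observed numerically that conjugacy is recovered as $p\to2$.

Section 2 recalls the method and shows how to prescribe its convergence history. Section 3 contains the upper bounds. The lower bounds without and with coercivity follow in Sections 4 and 5, and Section 6 treats limited memory.

## 2 The Method and Its Convergence Histories

We state the method with a memory size $L\in\{0,1,\dots,\infty\}$. Unless specified otherwise, $L=\infty$.

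**Algorithm 2.1** (Herzog and Wollner [2016])**.** Given $x^0\in X$, repeat for $k=0,1,\dots$:

1. Set $r^k:=b-Ax^k$, and stop if $r^k=0$.
2. Set $\displaystyle d^k:=J^{-1}r^k-\sum_{i=\max\{0,k-L\}}^{k-1}\frac{\langle Ad^i,J^{-1}r^k\rangle}{\langle Ad^i,d^i\rangle}\,d^i$.
3. Set $\displaystyle x^{k+1}:=x^k+\frac{\langle r^k,d^k\rangle}{\langle Ad^k,d^k\rangle}\,d^k$.

Let $V_k:=\operatorname{span}\{J^{-1}r^0,\dots,J^{-1}r^{k-1}\}$. For $L=\infty$, [Herzog and Wollner, 2016, Lemma 2.3] gives

$$x^k\text{ minimizes }\|x-\bar x\|_A\text{ over }x^0+V_k,\qquad r^k\text{ vanishes on }V_k. \tag{2.1}$$

We write $|\beta|$ for the Euclidean norm of a coefficient vector. For a finite family $f=(f_k)$ in a normed space, set

$$B(f):=\sup_{|\beta|\le1}\Big\|\sum_k\beta_kf_k\Big\|.$$

**Definition 2.2.** A *system* of length $n$ is a family $(u_k,g_k)_{0\le k<n}$ in $X^*\times X$ with $\langle u_j,g_k\rangle=\delta_{jk}$. It is *admissible* at $k$ if $J^{-1}u_k\in\operatorname{span}\{g_0,\dots,g_k\}$, and *aligned* at $k$ if $J^{-1}u_k\in\mathbb Rg_k$. When no index is named, all indices are meant. We put

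$$u_n:=0,\qquad \Delta u_k:=u_k-u_{k+1},\qquad G_k:=g_0+\dots+g_k.$$

We construct operators from prescribed residuals, an approach familiar from Greenbaum et al. [1996] for GMRES. Given a system and numbers $\rho_k,\omega_k>0$, define (with $\rho_n:=0$)

$$v_k:=\omega_k^{-1/2}(\rho_ku_k-\rho_{k+1}u_{k+1}),\qquad w_k:=\omega_k^{1/2}\sum_{i\le k}\frac{g_i}{\rho_i}. \tag{2.2}$$

Let $Q$ be a bounded nonnegative quadratic form whose zero set is $V:=\operatorname{span}\{g_0,\dots,g_{n-1}\}$. Set

$$\langle Ax,x\rangle:=\sum_{k<n}\langle v_k,x\rangle^2+Q(x),\qquad b:=\rho_0u_0,\qquad x^0:=0. \tag{2.3}$$

**Lemma 2.3.** The operator in (2.3) is positive, and

$$\bar x=\sum_{i<n}\frac{\omega_i+\dots+\omega_{n-1}}{\rho_i}\,g_i.$$

If the system is admissible at $0,\dots,k-1$, then $E_k=\omega_k+\dots+\omega_{n-1}$. If it is aligned at these indices, this holds for every $L\ge1$.

Proof: Since $\langle\rho_ju_j,w_i\rangle=\omega_i^{1/2}1_{j\le i}$, we have $\langle v_j,w_i\rangle=\delta_{ji}$. Hence $A$ is positive, $Aw_j=v_j$, and the $w_j$ form an $A$-orthonormal basis of $V$. Telescoping gives $b=\sum_j\omega_j^{1/2}v_j$. Thus $\bar x=\sum_j\omega_j^{1/2}w_j$, which is the stated formula.

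Suppose that $j<k$, that $r^j=\rho_ju_j$, and that $d^i$ is a nonzero multiple of $w_i$ for all $i<j$. By admissibility, $J^{-1}r^j\in\operatorname{span}\{w_0,\dots,w_j\}$. Its coefficient of $w_j$ is nonzero because $\langle u_j,J^{-1}r^j\rangle>0$. Step 2 therefore produces a nonzero multiple of $w_j$. In the aligned case only $w_{j-1}$ and $w_j$ occur, so any $L\ge1$ suffices. Step 3 gives $x^{j+1}=x^j+\omega_j^{1/2}w_j$ and $r^{j+1}=\rho_{j+1}u_{j+1}$. By induction, $\bar x-x^k=\sum_{j\ge k}\omega_j^{1/2}w_j$. □

**Lemma 2.4.** The form $Q$ can be chosen as follows.

1. If $X$ is separable, one can achieve $\Lambda\le B(v)^2+1$.
2. If $X=\ell^p_N$, one can achieve $\kappa(A)\le6B(v)^2B(w)^2+3N^\theta$.

Proof: Put $\Phi x:=(\langle v_k,x\rangle)_k$, so that $|\Phi x|\le B(v)\|x\|$.

1. Take $Q(x)=\sum_{i\ge1}2^{-i}\langle f_i,x\rangle^2$, where $(f_i)$ is dense in the unit ball of the annihilator of $V$.

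2. A multiple $\|\cdot\|_e$ of the Euclidean norm satisfies $\|x\|\le\|x\|_e\le N^{\theta/2}\|x\|$. With $W:=B(w)$, define
$$Q(x):=\min_{y\in V}\big(W^{-2}\|x-y\|_e^2+|\Phi(x-y)|^2\big).$$
Taking $y=0$ shows $\Lambda\le2B(v)^2+N^\theta/W^2$. The map $Px:=\sum_k\langle v_k,x\rangle w_k$ is a projection onto $V$, and $\|Px\|\le W|\Phi x|$. For the minimizing $y$, write $x=Px+(x-y)-P(x-y)$. Then
$$\|x\|\le W\big(|\Phi x|+W^{-1}\|x-y\|_e+|\Phi(x-y)|\big)\le\sqrt3\,W\|x\|_A.$$
Hence $\lambda\ge1/(3W^2)$. □

## 3 Convergence Analysis

In this section, $\sigma:=\sigma(X)$. By homogeneity,

$$\langle J_2x,y\rangle-\langle J_2y,x\rangle\le\sigma\|x\|\|y\|\quad\text{for all }x,y\in X. \tag{3.1}$$

**Lemma 3.1.** We have $\sigma(L^p)\le2\theta$ and $\sigma(\ell^2(Z))=\sigma(Z)$.

Proof: For real $x,y$,

$$\big|\,|x|^{p-1}|y|-|y|^{p-1}|x|\,\big|\le\theta\,(|x|^p+|y|^p).$$

Indeed, if $xy\ne0$ we may scale to $|x|=e^t$ and $|y|=e^{-t}$. The inequality then reads $\sinh(\theta p|t|)\le\theta\cosh(pt)$, and it follows from the convexity of $\sinh$ on $[0,\infty)$. Integration proves the first claim. For the second, apply (3.1) in each coordinate and use the Cauchy–Schwarz inequality. □

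The next lemma replaces the Pythagorean theorem for the residuals.

**Lemma 3.2.** Let $f_0,\dots,f_{k-1}\in X^*$ satisfy $\langle f_l,J^{-1}f_j\rangle=0$ for $l>j$. Then

$$\Big\|\sum_jf_j\Big\|^2\le4(1+\sigma^2k)\sum_j\|f_j\|^2.$$

Proof: Let $S_j:=\sum_{l\ge j}f_l$, $S:=\max_j\|S_j\|$ and $F:=\sum_j\|f_j\|^2$. By assumption, $\langle S_j,J_2^{-1}f_j\rangle=\|f_j\|^2$. Hence (3.1) gives

$$\|S_j\|^2=\langle S_{j+1},J_2^{-1}S_j\rangle+\langle f_j,J_2^{-1}S_j\rangle\le\tfrac12\|S_{j+1}\|^2+\tfrac12\|S_j\|^2+\|f_j\|^2+\sigma S\|f_j\|.$$

Summing from an index at which the maximum is attained, we obtain

$$S^2\le2F+2\sigma S\sqrt{kF}\le2F+\tfrac12S^2+2\sigma^2kF.\qquad\square$$

We now test a weighted sum of residuals against the error. This idea comes from Nemirovski's analysis of subspace methods in Hilbert space; see Narkiss and Zibulevsky [2005].

**Theorem 3.3.** Let $i\ge0$, $k\ge1$ and $E_{i+k}>0$. Then

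$$\frac1{E_{i+k}}-\frac1{E_i}\ge\frac{k^2}{4\Lambda\,\|x^i-\bar x\|^2\,(1+\sigma^2k)}.$$

In particular, (1.3) holds.

Proof: By (2.1), $E_j=\langle r^j,\bar x-x^i\rangle$ for $j\ge i$. Comparing $x^{j+1}$ with $x^j+\Lambda^{-1}J_2^{-1}r^j$ gives $\|r^j\|^2\le\Lambda(E_j-E_{j+1})$. Again by (2.1), Lemma 3.2 applies to $f_j:=r^j/E_j$, $i\le j<i+k$. Therefore

$$k^2=\Big\langle\sum_jf_j,\bar x-x^i\Big\rangle^2\le4\Lambda\|x^i-\bar x\|^2(1+\sigma^2k)\sum_j\frac{E_j-E_{j+1}}{E_j^2}.$$

Each summand is at most $1/E_{j+1}-1/E_j$. □

**Corollary 3.4.** Let $\kappa(A)\le\kappa<\infty$ and $0<\tau\le1/2$, and let $1\le L_0\le2\sqrt\kappa$ be an integer. Then $E_k\le\tau E_0$ is reached after at most

$$L_0+4\kappa\,(1/L_0+\sigma^2)\log_2(1/\tau)$$

steps, also if the method is restarted every $L_0$ steps. In particular,

$$K_p(\kappa,\tau)\le(6\sqrt\kappa+16\,\theta^2\kappa)\log_2(1/\tau). \tag{3.2}$$

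Proof: Put $t:=L_0^2/(4\kappa(1+\sigma^2L_0))\le1$. Since $\|x^i-\bar x\|^2\le E_i/\lambda$, Theorem 3.3 shows that each block of $L_0$ steps multiplies the error by at most $1/(1+t)\le2^{-t}$. This proves the first claim. For (3.2), take $L_0=\lceil\sqrt\kappa\rceil$ and use Lemma 3.1. □

## 4 A Lower Bound without Coercivity

A function with mean zero can have an image under $J$ whose mean is not zero. For $L^p$, this observation goes back to Opial [1967]. It allows all residuals to share a component on which every search direction vanishes.

**Theorem 4.1.** Let one of the following hold.

1. $X$ is an infinite dimensional separable $L^p$ space, and $\vartheta:=\theta$.
2. $X=\ell^2(Z)$ and $\vartheta:=\sigma(Z)$, where $Z\ne\{0\}$ is separable and reflexive, and $Z$, $Z^*$ are strictly convex.

Then for each $k\ge1$ there is a solvable problem (1.1) and an initial guess such that, for every $L\ge1$,

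$$E_k\ge c_0\,\Lambda\,\|x^0-\bar x\|^2\Big(\frac1{k^2}+\frac{\vartheta^2}k\Big)>0.$$

The constant $c_0>0$ is absolute.

Proof: Put $(s,Z):=(p,\mathbb R)$ in the first case and $s:=2$ in the second. For every finite probability space $\Sigma$, disjoint supports give compatible isometric copies of $L^s(\Sigma;Z)$ in $X$ and of its dual in $X^*$. On these copies, $J=J_s$ acts pointwise.

Suppose that a system of length $k+1$ is aligned at $0,\dots,k-1$, and that $u_j=\mu+\tilde u_j$ with $\|\mu\|\le1$ and $B(\tilde u)\le4$. Choose $\omega_j=1/k$ for $j<k$, $\omega_k=1$, and $\rho_j=2-j/k$. Then $v_k=u_k$, and

$$v_j=\mu/\sqrt k+\sqrt k\,(\rho_j\tilde u_j-\rho_{j+1}\tilde u_{j+1})\quad\text{for }j<k.$$

Hence $B(v)\le\sqrt2+16\sqrt k$. Lemmas 2.3 and 2.4 give a problem with

$$\Lambda\le324\,k,\qquad x^0=0,\qquad \bar x=G_k,\qquad E_k=1. \tag{4.1}$$

If $\vartheta^2k\le1$, take disjointly supported unit vectors $g_j$, with $u_j=Jg_j$ and $\mu=0$. Since $(k+1)^{|1-2/s|}\le e$, we have $B(u)\le\sqrt e$ and $\|G_k\|^2\le e(k+1)$. The claim follows from (4.1).

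Now let $\vartheta^2k>1$. Below we find a random variable $Y$ with finitely many values in $Z$ such that, for $\mu:=\mathbb EJY$ and independent copies $Y_j$,

$$\mathbb EY=0,\qquad\mathbb E\|Y\|^s=1,\qquad\|\mu\|\ge\vartheta/13,\qquad B\big((JY_j-\mu)_j\big)\le4. \tag{4.2}$$

Choose a constant function $y$ with $\langle\mu,y\rangle=1$ and $\|y\|=1/\|\mu\|$. Set

$$(u_j,g_j):=(JY_j,Y_j)\ \text{ for }j<k,\qquad(u_k,g_k):=\Big(\mu,\ y-\sum_{j<k}Y_j\Big).$$

By independence, this is a system of the required kind. Moreover $\|G_k\|=\|y\|\le13/\vartheta$, so (4.1) proves the claim. It remains to establish (4.2).

*Case 1.* Let $U$ equal $-2$ with probability $t:=1/(1+2^{q-1})$, and $1$ otherwise. Then $Y:=J^{-1}(U/\|U\|_q)$ has mean zero and norm one, and $1\le\|U\|_q\le2$. Since $q$ lies between $2$ and $2^{q-1}$,

$$|\mathbb EU|=\frac{|2^{q-1}-2|}{2^{q-1}+1}\ge\frac{|q-2|}{q+1}\ge\frac\theta2.$$

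Let $S:=\sum_j\beta_j(U_j-\mathbb EU)$ with $|\beta|=1$. For $q\le2$, we have $\|S\|_q\le\|S\|_2\le3/2$.

For $q>2$, we use the inequality of Kearns and Saul [1998]; see Berend and Kontorovich [2013] for a proof. It states that a Bernoulli variable $H$ with mean $t\in(0,1/2)$ satisfies

$$\mathbb Ee^{a(H-t)}\le\exp\Big(\frac{(1-2t)\,a^2}{4\ln((1-t)/t)}\Big)\quad\text{for all }a\in\mathbb R.$$

Since $U=1-3H$ and $(1-t)/t=2^{q-1}$, we obtain $\mathbb Ee^{aS}\le\exp(13a^2/(2q))$. Apply $|S|^q\le(q/(ea))^q(e^{aS}+e^{-aS})$ with $a=q/\sqrt{13}$. This gives $\mathbb E|S|^q\le2(13/e)^{q/2}\le4^q$.

*Case 2.* Let $\varepsilon$ be the supremum of $\|J(a+a')-Ja-Ja'\|$ over $a,a'\in Z$ with $\|a\|=1\geq\|a'\|$. For unit vectors $x,y\in Z$, the number

$$\tfrac12\|x+y\|^2-\tfrac12=\int_0^1\langle J(x+ty),y\rangle\,\mathrm dt$$

is within $\varepsilon$ of $\langle Jx,y\rangle+\frac12$. By symmetry it is also within $\varepsilon$ of $\langle Jy,x\rangle+\frac12$. Thus $\varepsilon\ge\vartheta/2$, and some pair $a,a'$ gives a value of at least $\vartheta/3$.

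The uniform distribution on the triple $(a,a',-a-a')$ has mean zero and second moment at most $2$. Normalizing it yields $Y$ with $\|\mu\|\ge\vartheta/(9\sqrt2)$. If $y_1,y_2,y_3$ are the normalized values, expansion in the indicators of the three outcomes gives

$$B\big((JY_j-\mu)_j\big)\le\frac{\sqrt2}3\sum_i\|y_i\|\le\sqrt2.\qquad\square$$

## 5 The Worst Case for a Given Condition Number

The preceding examples give no control of $\lambda$. By Lemma 2.4, such control follows if the partial sums $G_k$ exhibit cancellation and the dimension is small. We now achieve both.

Fix a compact set $\mathcal P\subset(1,\infty)$ and let $p\in\mathcal P$. The positive constants $c$ and $C$ depend only on $\mathcal P$ and may change from line to line.

**Theorem 5.1.** There are $c_1,\kappa_0>0$, depending only on $\mathcal P$, such that

$$c_1(\sqrt\kappa+\theta^2\kappa)\log_2(1/\tau)\le K_p(\kappa,\tau)\le(6\sqrt\kappa+16\,\theta^2\kappa)\log_2(1/\tau)$$

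whenever $p\in\mathcal P$, $\kappa\ge\kappa_0$ and $1\le\log_2(1/\tau)\le\kappa^{c_1}$.

The upper bound is (3.2). For the lower bound we work in spaces $L^p(\Omega)$ with $N$ atoms, which are isometric to $\ell^p_N$, and we take $J=J_p$. We seek long admissible systems that satisfy

$$\|u_0\|+B(\Delta u)\le C,\qquad B(G)+\sqrt n\,\|G_{n-1}\|\le CM \tag{5.1}$$

with a small number $M$. They will yield about $n$ steps per halving of the error at a condition number of about $M^2$.

### 5.1 Sign Functions on a Small Space

Call a family of characters of a group $\{\pm1\}^d$ *$2m$-independent* if no product of between $1$ and $2m$ members with distinct indices is trivial. Such a family has the same moments up to order $2m$ as independent signs. It therefore satisfies Khintchine's inequality

$$\Big\|\sum_j\beta_j\chi_j\Big\|_{2m}\le\sqrt m\,|\beta|. \tag{5.2}$$

The next lemma uses the greedy argument behind the Gilbert–Varshamov bound.

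**Lemma 5.2.** Let $m\ge1$, and let $n\ge4$ be a power of two. Split $\{0,\dots,n-1\}$ into consecutive quadruples, and write $j\sim k$ if $j$ and $k$ lie in the same one. Let $\mathcal I$ be a partition into unions of quadruples, and let $I(k)\in\mathcal I$ contain $k$.

Then on a probability space with $4n^{2m-1}$ points there are functions $\chi_I$ with values $\pm1$ and $\xi_k$ with values in $\{3,-1\}$ such that, with $\zeta_k:=\chi_{I(k)}\xi_k$:

1. $\mathbb E\xi_k=0$ and $\sum_{j\sim k}\xi_j=0$.
2. $\mathbb E\chi_I\chi_{I'}=\delta_{II'}$, $\ \mathbb E\chi_I\zeta_k=0$ and $\mathbb E\zeta_j\zeta_k=4\delta_{jk}-1_{j\sim k}$.
3. $B(\chi)\le\sqrt m$ and $B(\zeta)\le4\sqrt m$ in $L^{2m}$.

Proof: We build a list of at most $n$ characters of the group $\{\pm1\}^d$ of order $4n^{2m-1}$. Call a character forbidden if it is a product of at most $2m-1$ listed ones, including the empty product. Before each addition, at most $n^{2m-1}$ characters are forbidden.

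First list non-forbidden characters $\chi_I$ one at a time. Then, for each quadruple contained in $I$, choose characters $\eta,\eta'$ such that none of

$$\chi_I\eta,\qquad\chi_I\eta',\qquad\chi_I\eta\eta'$$

is forbidden, and list these three. This is possible because a random pair fails with probability at most $3/4$. Since $\chi_I$ is forbidden, $\eta$, $\eta'$ and $\eta\eta'$ are nontrivial. Hence all listed characters are distinct, and each of the four types forms a $2m$-independent family.

On this quadruple, let the $\xi_k$ be the four functions $(1\pm\eta)(1\pm\eta')-1$. Parts (1) and (2) follow from the orthogonality of characters. The matrix expressing these functions in terms of $\eta,\eta',\eta\eta'$ has norm $2$. Applying (5.2) to each type gives $B(\zeta)\le2\sqrt{3m}$, which proves part (3). □

### 5.2 The Basic System

We take the Haar basis in the iteration index and superimpose the asymmetric oscillation $\xi_k$. The oscillation cancels in the sums $G_k$, but $J$ converts it into a slowly varying part of $u_k$.

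**Proposition 5.3.** Let $p\ne2$ and $m:=\lceil q/2\rceil$, and let $n\ge4$ be a power of two. There is an aligned system of length $n$ in dimension $N\le4n^{2m-1}\log_2n$ that satisfies $\|u_k\|=1$ and (5.1) with $M=\sqrt n/\theta$. If $p<2$, then also $B(g)\le Cn^{1/4}/\theta$.

Proof: *Step 1: Construction.* Write $n=2^{D+2}$. Put $n_0:=n$ and $n_i:=2^{1-i}n$ for $1\le i\le D$. Let $\mathcal I_i$ be the partition into consecutive intervals of length $n_i$. Put $h_0:=1$. For $i\ge1$, let $h_i$ be $+1$ on the left half and $-1$ on the right half of each interval of $\mathcal I_i$.

The functions $n_i^{-1/2}h_i1_I$, $I\in\mathcal I_i$, form an orthonormal basis of the functions that are constant on quadruples. Consequently,

$$\sum_{i=0}^D\frac1{n_i}\,h_i(j)h_i(k)\,1_{I_i(j)=I_i(k)}=\tfrac14\,1_{j\sim k}. \tag{5.3}$$

Let $\Sigma_i$ be the probability space of Lemma 5.2 for $\mathcal I_i$, and let $\Omega$ be the disjoint union of $\Sigma_0,\dots,\Sigma_D$. On $\Sigma_i$ we omit the index $i$ from $\chi$, $\zeta$ and $I(k)$. For parameters $\gamma_i,z_i$, define there

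$$g_k:=h_i(k)\big(\gamma_i\chi_{I(k)}+z_i\zeta_k\big),\qquad u_k:=Jg_k=h_i(k)\big(\mu_i\chi_{I(k)}+z_i^*\zeta_k\big).$$

The last equality holds because $J$ is odd and $\xi_k$ takes only two values. The coefficients are

$$\mu_i=\tfrac14J(\gamma_i+3z_i)+\tfrac34J(\gamma_i-z_i),\qquad z_i^*=\tfrac14J(\gamma_i+3z_i)-\tfrac14J(\gamma_i-z_i).$$

By Lemma 5.2,

$$\langle u_j,g_k\rangle=\sum_i\gamma_i\mu_i\,h_i(j)h_i(k)\,1_{I_i(j)=I_i(k)}+(4\delta_{jk}-1_{j\sim k})\sum_iz_iz_i^*.$$

In view of (5.3), we obtain an aligned system of unit vectors as soon as

$$\gamma_i\mu_i=1/n_i\ \text{ for all }i,\qquad\sum_iz_iz_i^*=\tfrac14. \tag{5.4}$$

*Step 2: Choice of parameters.* Put $\nu:=(1-\theta)/4$ and $z_i:=\operatorname{sgn}(p-2)\,z\,2^{-\nu i/(p-1)}$ with $z\ge0$. As a function of $\gamma_i\ge0$, the number $\mu_i$ is strictly increasing and unbounded. Its value at $\gamma_i=0$ is

$$\tfrac14|3^{p-1}-3|\,z^{p-1}2^{-\nu i}\ge\tfrac14\theta\,z^{p-1}2^{-\nu i}.$$

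Thus $\gamma_i\mu_i=1/n_i$ has a unique positive solution $\gamma_i$, which depends continuously on $z$. The terms $z_iz_i^*$ are nonnegative and vanish at $z=0$. As $z\to\infty$, we have $\gamma_0\to0$ and $z_0z_0^*\to\infty$. Hence some $z>0$ satisfies (5.4).

Testing $g_k$ against $\chi_{I(k)}$ and $\zeta_k/3$ shows $|\gamma_i|,|z_i|\le\|g_k\|_{L^p(\Sigma_i)}$. The same argument applies to $u_k$, so

$$\|(z_i)\|_{\ell^p}\le1,\qquad\|(\mu_i)\|_{\ell^q}\le1,\qquad\|(z_i^*)\|_{\ell^q}\le1. \tag{5.5}$$

By (5.4) and Hölder's inequality, $1/4\le\|(z_i)\|_{\ell^p}\le Cz$. We conclude that

$$\mu_i\ge c\,\theta\,2^{-\nu i}. \tag{5.6}$$

*Step 3: Differences.* With $\beta_{-1}:=0$, we have $\sum_k\beta_k\Delta u_k=\sum_k(\beta_k-\beta_{k-1})u_k$. For $i\geq1$, consider an interval $I=[a,a']\in\mathcal I_i$ whose left half ends at $e$. The coefficient of $\chi_I$ telescopes to $\mu_i(2\beta_e-\beta_{a-1}-\beta_{a'})$. For $i=0$ it is $\mu_0\beta_{n-1}$. Since $q\le2m$, Lemma 5.2 gives

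$$\Big\|\sum_k\beta_k\Delta u_k\Big\|_{L^q(\Sigma_i)}\le\sqrt m\,(4\mu_i+8|z_i^*|)\,|\beta|.$$

By (5.5), $B(\Delta u)\le12\sqrt m$.

*Step 4: Partial sums.* The $\zeta_k$ cancel on each quadruple, and for $i\geq1$ the function $h_i$ sums to zero on each interval. Hence, on $\Sigma_i$,

$$G_k=\gamma_iH_k\,\chi_{I(k)}+z_iR_k$$

with numbers $0\le H_k\le n_i$ and functions $|R_k|\le3$.

We have $B(\chi)\le(n/n_i)^{\theta/2}$ in $L^p(\Sigma_i)$. This follows from orthonormality if $p<2$, and from interpolation between $L^2$ and $L^\infty$ if $p>2$. By the Cauchy–Schwarz inequality,

$$\Big\|\sum_k\beta_kG_k\Big\|_{L^p(\Sigma_i)}\le\Big(\gamma_in_i^{3/2}(n/n_i)^{\theta/2}+3|z_i|\sqrt n\Big)|\beta|.$$

By (5.4) and (5.6), the first term in the bracket equals

$$\sqrt n\,(n_i/n)^{2\nu}/\mu_i\le C\,2^{-\nu i}\sqrt n/\theta.$$

Taking the $\ell^p$ norm over $i$ yields $B(G)\le C\sqrt n/\theta$. The function $G_{n-1}$ vanishes outside $\Sigma_0$, and its norm is $n\gamma_0=1/\mu_0\le C/\theta$. This proves (5.1).

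Finally, let $p<2$. The $L^2(\Sigma_i)$ norm of $\sum_k\beta_kg_k$ is at most $(\gamma_i\sqrt{n_i}+2|z_i|)|\beta|$, and $\gamma_i\sqrt{n_i}\le1/\mu_i\le C2^{\nu i}/\theta$. Since $\nu\le1/4$, the bound on $B(g)$ follows. □

### 5.3 Exponents Close to One

For $p$ near $1$, the dimension in Proposition 5.3 is too large for Lemma 2.4. We remedy this by repeatedly replacing one step with many, at little cost in dimension.

**Proposition 5.4.** Let $p\le7/4$ and $R\ge C$. There is an admissible system of some length $n\in[cR,R]$ that satisfies (5.1) with $M=\sqrt n$, in a dimension $N$ with $N^\theta\le Cn^{(1+\theta)/2}$.

Proof: Keep $m$ and $\nu$ as above, and note that $\theta\ge1/7$. Let $n_*\ge4$ and $\ell$ be powers of two with $n_*^\nu/2<\ell\le n_*^\nu$.

We consider admissible systems of length $n\ge n_*$ in a space $L^p(\Omega)$ that satisfy (5.1) with $M=\sqrt n$. They are equipped with a set $S$ of marked indices such that

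$$\#S\ge cn,\qquad\|u_k\|=1\ \ (k\in S),\qquad B\big((g_k)_{k\in S}\big)\le C\sqrt n/\ell,\qquad N\le Cn\,n_*^{2m}. \tag{5.7}$$

Proposition 5.3 provides one of length $n_*$, with all indices marked. We show how to pass from length $n$ to length $n+\ell\,\#S$, with new constants that are independent of $n_*$. We will use that $n^{\theta/2}\le\sqrt n/\ell$.

*Step 1: An auxiliary family.* Apply Lemma 5.2 to $4\ell$ indices and the trivial partition, and keep one function from each quadruple. This gives orthogonal functions $\xi_0,\dots,\xi_{\ell-1}$ of mean zero, with $B(\xi)\le C$ in $L^q(\Sigma)$ and $\#\Sigma\le Cn_*^{2m}$.

Put $y_l:=-z(\frac1{10}+\xi_l)$ with $z>0$. Then $Jy_l=\mu+z^*\xi_l$, where

$$\mu=\tfrac14z^{p-1}\big(3\cdot0.9^{\,p-1}-3.1^{\,p-1}\big)\ge c\,z^{p-1}$$

because $(31/9)^{3/4}<3$. Choose $z$ so that $\mu z=10$. Then $z,\mu,|z^*|\le C$.

Let $y_\ell$ minimize $\frac1p\|y\|^p-\mu\,\mathbb Ey$ over $\operatorname{span}\{y_0,\dots,y_{\ell-1}\}$. The optimality condition reads $\langle Jy_\ell,y\rangle=\mu\,\mathbb Ey$ on this span, and it implies $\|Jy_\ell\|\le\mu$. Altogether,

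$$\langle Jy_l,y_{l'}\rangle=-1\quad\text{for }l\le\ell,\ l'<\ell,\ l\ne l'. \tag{5.8}$$

*Step 2: Refinement.* Add a copy $\Sigma_k$ of $\Sigma$ to $\Omega$ for each $k\in S$, and extend the old functions by zero. Write $(f,y)_k$ for the function equal to $f$ on $\Omega$, to $y$ on $\Sigma_k$, and to zero elsewhere. Put $\alpha:=1+\|y_0\|^p$.

Keep the unmarked pairs. Replace each marked pair by the following $\ell+1$ pairs, in increasing order of $l$:

$$u_{k,l}:=(u_k,Jy_l)_k\ \ (l\le\ell),\qquad g_{k,l}:=\alpha^{-1}(g_k,y_l)_k\ \ (l<\ell),\qquad g_{k,\ell}:=g_k-\sum_{l<\ell}g_{k,l}.$$

By (5.8), the new family is a system.

To check admissibility, note that each old $g_j$ is the sum of the new vectors that replace it. This settles the unmarked indices. For $k\in S$, the equality $\|u_k\|=1$ implies $J^{-1}u_k-g_k\in\operatorname{span}\{g_j:j<k\}$. Modulo earlier vectors, $J^{-1}u_{k,l}$ therefore equals $(g_k,y_l)_k$. For $l<\ell$, this is $\alpha g_{k,l}$. For $l=\ell$, it lies in $\operatorname{span}\{g_{k,0},\dots,g_{k,\ell}\}$, since that span contains $g_k$ and all $(0,y_l)_k$ with $l<\ell$.

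*Step 3: Estimates.* Denote the new system by primes. On $\Omega$, the nonzero differences $\Delta u'$ are the old ones. On $\Sigma_k$, a linear combination of the differences has the form

$$\sum_{l<\ell}(\beta_{k,l}-\beta_{k,l-1})(\mu+z^*\xi_l)+(\beta_{k,\ell}-\beta_{k,\ell-1})Jy_\ell,$$

where $\beta_{k,-1}$ is the coefficient preceding the group, or zero if there is none. The multiples of $\mu$ telescope, so the norm is at most $C|(\beta_{k,-1},\dots,\beta_{k,\ell})|$. Each coefficient occurs for at most two $k$, and $q\ge2$. Hence $B(\Delta u')\le C$.

Each new partial sum is either an old one or, with $G_{-1}:=0$, of the form

$$G_{k-1}+\alpha^{-1}\big((l+1)g_k,\ y_0+\dots+y_l\big)_k,\qquad k\in S,\ l<\ell.$$

Each old partial sum occurs at most $\ell+1$ times. Passing from the $\ell^2$ norm to the $\ell^p$ norm over the copies $\Sigma_k$ costs at most a factor $n^{\theta/2}$. Therefore

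$$B(G')\le\sqrt{\ell+1}\,B(G)+C\ell^{3/2}\Big(B\big((g_k)_{k\in S}\big)+n^{\theta/2}\Big)\le C\sqrt{n\ell}.$$

The last partial sum is unchanged, and $\|u_0'\|\le C$.

Mark the indices $(k,l)$ with $k\in S$ and $l<\ell$. The marked vectors satisfy

$$B\big((g_{k,l})_{k\in S,\,l<\ell}\big)\le C\sqrt\ell\,\Big(B\big((g_k)_{k\in S}\big)+n^{\theta/2}\Big)\le C\sqrt{n\ell}/\ell.$$

Their functionals all have norm $\alpha^{1/q}$. We divide all functionals by this number and multiply all vectors by it. Since the new length lies in $[cn\ell,2n\ell]$, conditions (5.1) and (5.7) are restored.

*Step 4: Iteration.* Refine $d:=\lceil m/\nu^2\rceil$ times. This number is bounded on $\mathcal P$. The final length satisfies $n\asymp n_*^{1+\nu d}$, so $n_*^{2m}\le Cn^{2\nu}$. Thus $N^\theta\le Cn^{\theta+2\nu}=Cn^{(1+\theta)/2}$. Doubling $n_*$ changes $n$ by a bounded factor, so we can arrange $n\in[cR,R]$. □

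### 5.4 Proof of Theorem 5.1

*Step 1: Choice of a system.* Fix $0<\varepsilon<1$ and let $\kappa$ be large. We claim that there is an admissible system satisfying (5.1), with

$$M^2\le\varepsilon\kappa,\qquad n\ge c\,\varepsilon\,(\sqrt\kappa+\theta^2\kappa),\qquad N^\theta\le C\kappa^{1-c}, \tag{5.9}$$

where the constants do not depend on $\varepsilon$. There are three cases.

1. If $\theta^2\kappa\le\sqrt\kappa$, let $u_k$ and $g_k$ be the unit coordinate vectors in dimension $n=\lfloor\sqrt{\varepsilon\kappa}\rfloor$. Since $n^\theta\le\kappa^{\kappa^{-1/4}}\le C$, the $\ell^p$, $\ell^q$ and Euclidean norms are uniformly equivalent. Hence (5.1) holds with $M=n$.
2. If $\theta^2\kappa>\sqrt\kappa$ and $p\ge7/4$, use Proposition 5.3 with the largest power of two $n\le\varepsilon\theta^2\kappa$. The exponent $(2m-1)\theta$ equals $\theta$ for $p>2$ and is at most $3/7$ for $p<2$.
3. Otherwise, use Proposition 5.4 with $R=\varepsilon\kappa$.

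*Step 2: Concatenation.* Put $T:=1+\lfloor\log_4(1/(2\tau))\rfloor$, so that $\frac13\log_2(1/\tau)\le T\le\log_2(1/\tau)$. Fix an integer $\bar m$ with $2\bar m\ge\max\{p,q\}$ on $\mathcal P$. The greedy choice of Lemma 5.2 gives $2\bar m$-independent characters $\eta_0,\dots,\eta_{T-1}$ on a group with at most $2T^{2\bar m}$ elements.

For every finite family $f$ in $L^p(\Omega)$ or $L^q(\Omega)$, we have

$$B\big((\eta_t\otimes f_k)_{t,k}\big)\le C\,B(f). \tag{5.10}$$

To see this, put $F_t:=\sum_k\beta_{t,k}f_k$, and let $\Gamma_t$ be independent standard Gaussian variables. By (5.2) and Minkowski's inequality,

$$\Big\|\sum_t\eta_t\otimes F_t\Big\|\le\sqrt{\bar m}\,\Big\|\Big(\sum_tF_t^2\Big)^{1/2}\Big\|\le\sqrt{\frac{\pi\bar m}2}\ \mathbb E\Big\|\sum_t\Gamma_tF_t\Big\|\le\sqrt{\frac{\pi\bar m}2}\,B(f)\,|\beta|.$$

The pairs $(\eta_t\otimes u_k,\eta_t\otimes g_k)$, ordered by $tn+k$, form an admissible system of length $Tn$. Choose $\rho_{t,k}=2^{-t}$ and $\omega_{t,k}=4^{-t}$. With $\eta_T:=0$, formula (2.2) becomes

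$$v_{t,k}=\eta_t\otimes\Delta u_k-\tfrac12\,1_{k=n-1}\,\eta_{t+1}\otimes u_0,\qquad w_{t,k}=\eta_t\otimes G_k+\sum_{t'<t}2^{t'-t}\,\eta_{t'}\otimes G_{n-1}.$$

In $\sum\beta_{t,k}w_{t,k}$, the last sum contributes coefficients of the $\eta_{t'}\otimes G_{n-1}$ whose Euclidean norm is at most $\sqrt n\,|\beta|$, by Young's convolution inequality. Hence (5.1) and (5.10) give $B(v)\le C$ and $B(w)\le CM$.

*Step 3: Conclusion.* By Lemma 2.4 and (5.9), we can achieve

$$\kappa(A)\le C\varepsilon\kappa+C\,T^{2\bar m}\kappa^{1-c}.$$

Since $T\le\kappa^{c_1}$, this is at most $\kappa$ once $\varepsilon$ and $c_1$ are small and $\kappa_0$ is large.

Lemma 2.3 gives $E_0\le4n/3$. At $k=(T-1)n+\lfloor n/4\rfloor$, it gives

$$E_k\ge\tfrac34\,n\,4^{1-T}\ge\tfrac32\,n\tau>\tau E_0.$$

Thus at least $Tn/4$ steps are needed, and (5.9) completes the proof. □

**Remark 5.5.** For $p\ne2$, some restriction on $\tau$ is necessary. The Banach–Mazur distance from $\ell^p_N$ to $\ell^2_N$ is $N^{\theta/2}$, so $\kappa(A)\ge N^\theta$. Since the method terminates after at most $N$ steps, $K_p(\kappa,\tau)\le\kappa^{1/\theta}$ for every $\tau$.

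## 6 Limited-Memory Variant

Theorem 4.1 already covers every $L\ge1$. The coercive examples carry over as follows.

**Corollary 6.1.** Let $p,\kappa,\tau$ be as in Theorem 5.1, after adjusting $c_1$ and $\kappa_0$ if necessary. There is a problem with $\kappa(A)\le\kappa$ on which Algorithm 2.1 needs at least $c_1(\sqrt\kappa+\theta^2\kappa)\log_2(1/\tau)$ steps for every $L\ge1$. The space is some $\ell^p_N$ if $p\ge7/4$, and a subspace of some $\ell^p_N$ otherwise.

Proof: For $p\ge7/4$, the systems in Section 5.4 are aligned, so Lemma 2.3 applies to every $L\ge1$.

For $p<7/4$, use Proposition 5.3 in place of Proposition 5.4, and let $X$ be the span $V$ of the concatenated vectors. The duality mapping of a subspace is obtained by restricting functionals, so the system remains aligned. With $Q=0$, we have $\kappa(A)\le B(v)^2B(w)^2$, and the dimension plays no role. □

**Remark 6.2.**

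1. For $L=0$ and $\kappa\ge4$, take $X=\ell^p_2$, $x^0=0$, $b=(1,0)$ and
$$A=\begin{pmatrix}1&-\rho\\-\rho&1\end{pmatrix},\qquad\rho=\frac{\kappa-2}{\kappa+2}.$$
Then $\kappa(A)\le\kappa$. The residuals alternate between the coordinate axes, and $E_k=\rho^{2k}E_0$. Steepest descent thus has worst-case order $\kappa\log(1/\tau)$. In the range of Theorem 5.1, full memory gains a factor of order $\min\{\sqrt\kappa,\theta^{-2}\}$ over it.

2. By Corollary 3.4, the same gain is obtained by restarting every $\lceil\min\{\sqrt\kappa,\theta^{-2}\}\rceil$ steps. This is consistent with the experiments of Herzog and Wollner [2016, Section 5.3] for $p=10$ and $p=20$, where a few stored directions performed about as well as all of them, or better.

3. For truncation with $1\le L<\infty$ and no restarts, we have not determined the dependence on $\theta$ as $p\to2$. Nor have we decided whether the passage to a subspace in Corollary 6.1 is needed for $p$ near $1$.

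## References

D. Berend and A. Kontorovich. On the concentration of the missing mass. *Electronic Communications in Probability*, 18(3):1–7, 2013.

S. Fitzpatrick and B. Reznick. Skewness in Banach spaces. *Transactions of the American Mathematical Society*, 275:587–597, 1983.

G. H. Golub and Q. Ye. Inexact preconditioned conjugate gradient method with inner-outer iteration. *SIAM Journal on Scientific Computing*, 21(4):1305–1320, 1999.

A. Greenbaum, V. Pták, and Z. Strakoš. Any nonincreasing convergence curve is possible for GMRES. *SIAM Journal on Matrix Analysis and Applications*, 17(3):465–469, 1996.

C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31(1):1–14, 2015.

F. Heber, F. Schöpfer, and T. Schuster. A CG-type method in Banach spaces with an application to computerized tomography. arXiv:1602.04036, 2016.

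R. Herzog and W. Wollner. A conjugate direction method for linear systems in Banach spaces. Preprint, Technische Universität Chemnitz, October 13, 2016.

M. Kearns and L. Saul. Large deviation methods for approximate probabilistic inference. In *Proceedings of the 14th Conference on Uncertainty in Artificial Intelligence*, pages 311–319, 1998.

A. V. Knyazev and I. Lashuk. Steepest descent and conjugate gradient methods with variable preconditioning. *SIAM Journal on Matrix Analysis and Applications*, 29(4):1267–1280, 2007.

I. Kuruzov, I. Dorofeev, and A. Gasnikov. Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727, 2026.

G. Narkiss and M. Zibulevsky. Sequential subspace optimization method for large-scale unconstrained problems. Technical Report CCIT 559, Technion, 2005.

Y. Notay. Flexible conjugate gradients. *SIAM Journal on Scientific Computing*, 22(4):1444–1460, 2000.

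Z. Opial. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bulletin of the American Mathematical Society*, 73:591–597, 1967.

J. W. Siegel and J. Xu. Optimal convergence rates for the orthogonal greedy algorithm. *IEEE Transactions on Information Theory*, 68(5), 2022. arXiv:2106.15000.
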